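\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}

\title{Depth Three Suffices for Distribution Regression\\ on Sequential Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression on bags of data streams can be performed by averaging the signatures of the streams at every time, and then taking the signature of the resulting path. This method is known to be universal when the inner signature is not truncated, but it is run at depth two or three. We prove that depth three is enough, whatever the size of the bag. As the sampling grid is refined, an explicit formula recovers every individual trajectory from the depth-three \emph{pathwise expected signature} of the lead-lag streams. The formula applies to generic Lipschitz bags and, almost surely, to interacting elliptic diffusions and their fractional analogues, with unknown coefficients. The method is therefore universal in probability at inner depth three, and we show that it is not at depth two. We also prove that depth four singles out such a bag among all compactly supported laws, that the lead-lag transform can be dropped when each path depends smoothly on its own noise, and that positions in an It\^o bag can be recovered from $\ell$ time steps at rate $\ell^{-1/4}$.
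\end{abstract}

\section{INTRODUCTION}

In distribution regression on sequential data, one label is attached to a whole bag of trajectories. The bag may hold the particles of a physical system, labelled by a parameter of their interaction, or the volatilities of several assets, labelled by a speed of mean reversion. A learning method has to turn each bag into features that do not depend on the order of its members, and the usual way is to average.

\citet{lemercier} proposed to average the signatures of the trajectories up to every time. This produces a single path, the \emph{pathwise expected signature} (PES), and their method SES is linear regression on the signature of that path. Their universality theorem (Thm.~3.2) concerns the untruncated PES, which has infinitely many channels. Their experiments truncate it at depth $n\in\{2,3\}$, since the number of channels grows exponentially in $n$.

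One would expect this truncation to destroy most of the information. For a bag of $N$ vectors in $\R^d$, continuous averaged features cannot be injective with fewer than $Nd$ channels \citep{wagstaff,amir}. At depth three the PES has $O(d^3)$ channels, however large $N$ is.

In this paper we show that, for typical trajectories, the loss disappears as the sampling is refined. Firstly, we invert the depth-three PES by a formula that involves neither $N$ nor a model for the data (Sec.~\ref{sec:inverse}). Secondly, we deduce that SES is universal in probability at inner depth three. For diffusive data the number of features it needs does not grow with the sampling frequency (Sec.~\ref{sec:universal}). We then show that three is the smallest such depth and that depth four gives a stronger form of uniqueness (Sec.~\ref{sec:depths}). Finally, we prove a continuous-time version without the lead-lag transform (Sec.~\ref{sec:continuous}) and a rate of recovery (Sec.~\ref{sec:rate}). The results cover interacting particles and the rough volatility model used by \citet{lemercier} (Sec.~\ref{sec:examples}).

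\subsection{Problem definition}

A \emph{bag} is a finite family $x=(x^1,\ldots,x^N)$ of continuous paths $[0,1]\to\R^d$ started at the origin. The dimension $d$ is fixed and the size $N$ is arbitrary. We write
\[
\delta=\frac1N\sum_{p=1}^N\delta_{x^p},\qquad \avg[f(x)]=\frac1N\sum_{p=1}^Nf(x^p),\qquad A_t=\int_0^tx_s\,ds .
\]
Unless stated otherwise, paths and bags carry the uniform topology and measures the weak topology. The paths are sampled at times $t_i=i/\ell$, where $\ell$ runs through the powers of two, and $\Delta_ix=x_{t_{i+1}}-x_{t_i}$. We seek the least inner depth at which SES can approximate every label $F(\delta)$ of a random bag.

\section{THEORETICAL BACKGROUND}\label{sec:background}

We first describe the features and then the class of bags.

\subsection{The signature of a path}

The level-$k$ coordinates of the signature of a Lipschitz path $z$ on $[0,t]$ are the integrals
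\[
\int_{0<u_1<\cdots<u_k<t}dz^{(i_1)}_{u_1}\cdots dz^{(i_k)}_{u_k}.
\]
Level zero is the constant $1$, and $S^{\le m}(z)$ denotes the levels up to $m$ on $[0,1]$. We need only the shuffle identity \citep{lcl}: a product of coordinates of levels $j$ and $k$ is a fixed linear combination of coordinates of level $j+k$. It has the following consequence when time is one of the channels of $z$ and $z_0$ is fixed.

\begin{lemma}\label{lem:shuffle}
For polynomials $q_1,\ldots,q_r$, any polynomial in the integrals $\int_0^1q_j(t,z_t)\,dt$ is a linear functional of $S^{\le m}(z)$, where $m$ depends only on the degrees of the polynomials involved.
\end{lemma}

\subsection{The truncated pathwise expected signature}

Like \citet{lemercier} in most of their experiments, we add time and apply the \emph{lead-lag} transform. A sampled path thus becomes the polygon in $\R^{1+2d}$ that runs alternately through the knots
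\[
(t_i,\;x_{t_i},\;x_{t_i})\qquad\text{and}\qquad\bigl(t_i+\tfrac1{2\ell},\;x_{t_{i+1}},\;x_{t_i}\bigr),
\]
parametrized by its first channel. The other two blocks of channels are the lead and the lag.

\begin{definition}
Let $\mu$ be a compactly supported probability measure on paths. Its depth-$n$ PES $\Phi^n_\ell(\mu)$ is the polygon whose value at each knot time is the $\mu$-mean of the signature of the transformed path up to that time, truncated at level $n$.
\end{definition}

The features of SES are $S^{\le m}(\Phi^n_\ell(\delta))$. At the knot time $t_i+\frac1{2\ell}$, both $x_{t_i}$ and $\Delta_ix$ are linear in level one. The time integral $A_i^\ell$ of the lag belongs to level two, and $A^\ell_i-A_{t_i}\to0$ uniformly in $i$ and on compact sets of paths. By the shuffle identity,
\begin{equation}\label{eq:zeta}
\zeta_i=\avg\bigl[\,\Delta_ix,\;\;A_i^\ell\otimes\Delta_ix,\;\;\Delta_ix\otimes\Delta_ix,\;\;x_{t_i}\otimes\Delta_ix\otimes\Delta_ix\,\bigr]
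\end{equation}
is a fixed linear function of the value of $\Phi^3_\ell(\delta)$ at that time. The same linear function vanishes at the times $t_i$, where lead and lag agree.

\subsection{Regular bags}

\begin{definition}\label{def:regular}
A bag is \emph{exciting} if, for every open interval $U\subset(0,1)$ and every non-empty open set $V\subset\R^N$, for all large $\ell$ there are $t_i\in U$ and $\theta\in\R^d$ such that
\[
(\theta\cdot\Delta_ix^1,\ldots,\theta\cdot\Delta_ix^N)\in V .
\]
It is \emph{regular} if moreover the $N$ points $(x^p_t,A^p_t)$ are distinct for every $t\in(0,1]$.
\end{definition}

Since $\theta$ can be rescaled, the first condition concerns only the directions of the joint increments. It implies that no two paths agree on an interval. The second condition allows paths to cross, provided their integrals differ when they do.

Random examples come from fractional Brownian motion (fBM). Let $B$ be a finite-dimensional standard fBM of Hurst index $H\in(0,1)$, given by the Mandelbrot--Van Ness formula from a Brownian motion $W$ in a filtration $(\mathcal F_t)$. Thus $B_t-\E[B_t\mid\mathcal F_s]=c_H\int_s^t(t-u)^{H-1/2}dW_u$ for $0\le s\le t$. Following \citet{gubinelli}, a path $f$ is \emph{controlled} by $B$, with derivative $f'$, if $f'$ is continuous and for some $C<\infty$ and $\beta>H$
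\begin{equation}\label{eq:controlled}
|f_t-f_s-f'_s(B_t-B_s)|\le C(t-s)^\beta\qquad(0\le s\le t\le1).
\end{equation}

\begin{definition}
A random bag is \emph{elliptic} if each $x^p$ is adapted and almost surely controlled by $B$, with adapted derivative $\sigma^p$, and if almost surely for every $t$ there is $\theta\in\R^d$ such that the rows $\theta^\top\sigma^1_t,\ldots,\theta^\top\sigma^N_t$ are linearly independent. We allow mixtures, in which $N$, the dimension of $B$ and the dynamics are drawn at random first, with $H$ fixed.
\end{definition}

The paths need not be independent, Markov or identically distributed. The next two results are proved in the Appendix. Throughout, $G$ is a standard Gaussian vector and $\E_G$ integrates over $G$ alone.

\begin{lemma}\label{lem:increments}
Almost surely $B$ is \emph{typical}, in the sense that it is $\alpha$-H\"older for all $\alpha<H$ and
\begin{equation}\label{eq:typical}
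\frac1\ell\sum_{t_i\in U}\phi(t_i,\ell^H\Delta_iB)\longrightarrow\int_U\E_G\,\phi(t,G)\,dt
\end{equation}
for all intervals $U\subset[0,1)$ and all continuous $\phi$ of polynomial growth.
\end{lemma}

\begin{theorem}\label{thm:typical}
(i) For each $N$, the regular bags contain a dense $G_\delta$ subset of the complete metric space of bags of $N$ paths with Lipschitz constant at most one, under the distance $\sum_p\int_0^1|\dot x^p-\dot y^p|\,dt$.

(ii) An elliptic bag is almost surely regular.
\end{theorem}

\subsection{Approximation in probability}

\begin{lemma}\label{lem:sw}
Let $Y$ be a random element of a Borel subset of a Polish space, and let $f,f_1,f_2,\ldots$ be real Borel functions on that subset. If the values of the $f_j$ determine the value of $f$, then $f(Y)$ is a limit in probability of polynomials in the $f_j(Y)$.
\end{lemma}

\begin{proof}
By Lusin's theorem, all the functions are continuous on a compact set of probability close to one. On this set, $f$ factors continuously through the compact image of $(f_j)_j$. The Stone--Weierstrass theorem applies on that image.
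\end{proof}

\section{METHODS}\label{sec:methods}

For a compactly supported probability measure $\mu$ on paths, consider the weighted Stieltjes transform
\begin{equation}\label{eq:R}
R_\mu(t;\lambda,\kappa)=\int\frac{(1+\kappa\cdot A_t)^2}{1+\lambda\cdot x_t}\,\mu(dx).
\end{equation}
Here $\kappa\in\R^d$ is arbitrary and $\lambda\in\R^d$ is \emph{small}, meaning that $|\lambda|\,\|x\|_\infty<1$ on the support of $\mu$. The transform is continuous in $t$. Expanding in $\kappa$ shows that it determines
\begin{equation}\label{eq:three}
\int\frac{\mu(dx)}{1+\lambda\cdot x_t},\qquad\int\frac{A_t\,\mu(dx)}{1+\lambda\cdot x_t},\qquad\int|A_t|^2\,\mu(dx).
\end{equation}

\begin{lemma}\label{lem:link}
Let $\delta$ be the empirical measure of a regular bag. If the quantities \eqref{eq:three} agree for $\mu$ and $\delta$, for all $t$ and all $\lambda$ near zero, then $\mu=\delta$.
\end{lemma}

\begin{proof}
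Expand in $\lambda$. Compactly supported signed measures are determined by their moments, so the law of $x_t$ and the function $\E[A_t\mid x_t]$ are the same under $\mu$ and $\delta$. For a dense set of times the points $x^p_t$ are distinct. At such a time, $\E|A_t|^2=\E|\E[A_t\mid x_t]|^2$ under $\delta$, hence also under $\mu$. So $A_t$ is the same function of $x_t$ under both measures, and the laws of $(x_t,A_t)$ agree.

Using countably many such times and continuity, for $\mu$-almost every path the point $(x_t,A_t)$ equals some $(x^p_t,A^p_t)$ at every $t$. The sets of times corresponding to the different $p$ are closed and disjoint in $(0,1]$, so only one $p$ occurs. Hence $\mu$ is carried by the bag. The law of $x_t$ at a time of distinct positions shows that each path has mass $1/N$.
\end{proof}

\subsection{An inversion formula at depth three}\label{sec:inverse}

The transform \eqref{eq:R} involves moments of every order. It is nevertheless the maximum of a quadratic form in a test vector, and the increments of the bag supply the test vectors. Set
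\[
J_{\lambda,\kappa,\theta}(\zeta_i)=2\avg\bigl[(1+\kappa\cdot A_i^\ell)\,\theta\cdot\Delta_ix\bigr]-\avg\bigl[(1+\lambda\cdot x_{t_i})(\theta\cdot\Delta_ix)^2\bigr].
\]
This is a linear function of $\zeta_i$, so it can be read from the depth-three PES.

\begin{theorem}\label{thm:inverse}
For an exciting bag, every open interval $U\subset(0,1)$, every small $\lambda$ and every $\kappa$,
\begin{equation}\label{eq:inverse}
\lim_{\ell\to\infty}\;\sup_{t_i\in U,\;\theta\in\R^d}J_{\lambda,\kappa,\theta}(\zeta_i)=\sup_{t\in U}R_\delta(t;\lambda,\kappa).
\end{equation}
Consequently, two regular bags of any sizes that have the same $\Phi^3_\ell$ for infinitely many $\ell$ consist of the same paths.
\end{theorem}

\begin{proof}
Write $a=1+\kappa\cdot A_i^\ell$, $b=1+\lambda\cdot x_{t_i}>0$ and $w=\theta\cdot\Delta_ix$. Completing the square gives
\begin{equation}\label{eq:square}
J_{\lambda,\kappa,\theta}(\zeta_i)=\avg[a^2/b]-\avg\bigl[b\,(w-a/b)^2\bigr].
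\end{equation}
The first term is $R_\delta(t_i;\lambda,\kappa)+o(1)$ uniformly in $i$, which proves the upper bound. For the lower bound fix $t\in U$. Apply Def.~\ref{def:regular} to a short interval around $t$ and to a small ball around the vector
\[
\Bigl(\frac{1+\kappa\cdot A^p_t}{1+\lambda\cdot x^p_t}\Bigr)_{p=1}^N .
\]
For all large $\ell$ this provides $i$ and $\theta$ for which \eqref{eq:square} is as close as we wish to $R_\delta(t;\lambda,\kappa)$. This proves \eqref{eq:inverse}. Shrinking $U$ recovers $R_\delta$, and Lemma~\ref{lem:link} recovers $\delta$.
\end{proof}

\subsection{Universality of SES at inner depth three}\label{sec:universal}

The next theorem states that every label can be approximated by linear regression on the features that SES computes at $n=3$.

\begin{theorem}\label{thm:universal}
Let $\delta$ be the empirical measure of a random bag, possibly of random size, that is almost surely regular. Let $F$ be a real Borel function and let $\epsilon>0$.

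(i) For every sufficiently large $\ell$ there are a level $m$ and a linear functional $L$ such that
\[
\mathbb P\Bigl(\bigl|F(\delta)-L\bigl(S^{\le m}(\Phi^3_\ell(\delta))\bigr)\bigr|>\epsilon\Bigr)<\epsilon .
\]

(ii) If the bag is elliptic, then $m$ can be chosen independently of $\ell$.
\end{theorem}

\begin{proof}
The regular bags form a Borel set, since in Def.~\ref{def:regular} it suffices to use rational intervals, balls and $\theta$, and to test distinctness on each interval $[1/k,1]$.

(i) After conditioning on an event of probability close to one, all paths are bounded by a constant $K$. Consider the right-hand sides of \eqref{eq:inverse} for rational $U,\lambda,\kappa$ with $|\lambda|<1/K$. They determine $\delta$, so by Lemma~\ref{lem:sw} the label is close in probability to a polynomial in finitely many of them. By Thm.~\ref{thm:inverse}, for all large $\ell$ it is then close in probability to a Borel function of $\Phi^3_\ell$. The integrals $\int_0^1t^j\Phi^3_\ell(t)\,dt$ determine $\Phi^3_\ell$. Lemmas~\ref{lem:sw} and~\ref{lem:shuffle} therefore allow us to replace this Borel function by a linear functional of the signature.

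(ii) Let $\hat\zeta_i$ be \eqref{eq:zeta} with $\Delta_ix$ replaced by $\ell^H\Delta_ix$, and let $Z^\ell_t$ be the corresponding linear function of $\Phi^3_\ell(t)$. On $[t_i,t_{i+1}]$ the path $Z^\ell$ moves linearly from $0$ to $\hat\zeta_i$ and back. Define
\[
\zeta(t,z)=\avg\bigl[\,\sigma_tz,\;\;A_t\otimes\sigma_tz,\;\;\sigma_tz\otimes\sigma_tz,\;\;x_t\otimes\sigma_tz\otimes\sigma_tz\,\bigr].
\]
By \eqref{eq:controlled}, $\ell^H\Delta_ix^p=\sigma^p_{t_i}\ell^H\Delta_iB+o(1)$ uniformly in $i$. For a monomial $q$ of degree $k$, Lemma~\ref{lem:increments} thus gives, almost surely,
\begin{equation}\label{eq:moments}
(k+1)\int_0^1t^jq(Z^\ell_t)\,dt\longrightarrow\int_0^1t^j\,\E_G\,q(\zeta(t,G))\,dt .
\end{equation}

By continuity in $t$, these limits determine all the moments of $\zeta(t,G)$ at every $t$. This vector has degree at most two in $G$, so it has an exponential moment. Its law is therefore determined, and so is its support. By ellipticity, $(\theta\cdot\sigma^p_tz)_p$ ranges over $\R^N$. The identity \eqref{eq:square} then shows that the supremum of $J_{\lambda,\kappa,\theta}$, over $\theta$ and over this support, is $R_\delta(t;\lambda,\kappa)$. Hence the limits in \eqref{eq:moments} determine $\delta$.

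Apply Lemma~\ref{lem:sw} to $Y=(x,\sigma)$. The label is close in probability to a fixed polynomial in these limits, and hence, for all large $\ell$, to the same polynomial in the left-hand sides of \eqref{eq:moments}. By Lemma~\ref{lem:shuffle} this is a linear functional of $S^{\le m}(\Phi^3_\ell)$, with $m$ independent of $\ell$.
\end{proof}

\paragraph{Remark}
The label may also be a continuous function $F(\mu)$ of a random law $\mu$ from which the paths are sampled independently. Suppose that $\mu$ is the law of an adapted controlled process with nowhere vanishing derivative. Then the bag is elliptic and $F(\delta)\to F(\mu)$ as $N\to\infty$. So SES at depth three approximates $F(\mu)$ if we take first $N$ and then $\ell$ large. This holds although the population features $\Phi^3_\ell(\mu)$ do not determine $\mu$. For example, if $x_t=vt+B_t$ with $v$ bounded and independent of $B$, they depend on only three moments of $v$. The remaining information is carried by the sampling fluctuations.

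\subsection{Depth two and depth four}\label{sec:depths}

The depth in Thm.~\ref{thm:universal} cannot be lowered, and some assumption on the bag is needed.

\begin{theorem}\label{thm:two}
(i) Let the bag consist of $N\ge3$ independent standard Brownian motions. Let $y$ be the third central moment of the first coordinates of $x^1_1,\ldots,x^N_1$. Any predictor based on $(\Phi^2_\ell)_\ell$ misses the sign of $y$ with probability at least $1/2$.

(ii) For every $n$ and every $N>n$, two different bags of $N$ straight lines have the same $\Phi^n_\ell$ for all $\ell$.
\end{theorem}

\begin{proof}
(i) Consider the reflection $x^p\mapsto2\avg[x]-x^p$. It is orthogonal, so it preserves the law of the bag, and it commutes with adding time and with the lead-lag transform. It preserves the average of every linear function of a path and of every bilinear form evaluated on the diagonal. Hence it preserves $\Phi^2_\ell$. It sends $y$ to $-y$, and $y\ne0$ almost surely.

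(ii) For $x^p_t=v_p\,t\,e_1$, the features depend only on the first $n$ power sums of the $v_p$. Let $P$ be a polynomial of degree $N$ with distinct real roots. For small $\eta\neq0$, the roots of $P+\eta$ are real and, by Newton's identities, have the same first $N-1$ power sums as those of $P$.
\end{proof}

Thm.~\ref{thm:inverse} compares a regular bag with other regular bags. With one more level, the competitor can be an arbitrary measure.

\begin{theorem}\label{thm:four}
Let $\delta$ come from a regular bag and let $\mu$ be any compactly supported probability measure on paths. If $\Phi^4_\ell(\mu)=\Phi^4_\ell(\delta)$ for infinitely many $\ell$, then $\mu=\delta$.

Let $\mathcal X$ be the compact set of $1$-Lipschitz paths. The probability measures on $\mathcal X$ that share $(\Phi^4_\ell)_\ell$ with no other such measure form a dense $G_\delta$ subset of $\mathcal P(\mathcal X)$.
\end{theorem}

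\begin{proof}
Fix $t$, and fix $\lambda$ small for both measures. Along the given values of $\ell$, choose $i$ and $\theta$ so that $t_i\to t$ and $w=\theta\cdot\Delta_ix\to(1+\lambda\cdot x_t)^{-1}$ on every path of the bag. The function
\[
\bigl((1+\lambda\cdot x_{t_i})\,w-1\bigr)^2
\]
is linear in the levels up to four. Its mean tends to zero under $\delta$, hence under $\mu$. So $w\to(1+\lambda\cdot x_t)^{-1}$ in $L^2(\mu)$ as well. The functions $w$, $A_i^\ell w$ and $|A_i^\ell|^2$ also have level at most four. Passing to the limit in their means shows that the quantities \eqref{eq:three} agree, and Lemma~\ref{lem:link} applies.

For the second statement, fix a metric on the compact space $\mathcal P(\mathcal X)$. Each $\Phi^4_\ell$ is continuous. Hence the measures that share their features with a measure at distance at least $1/k$ form a closed set. This set contains no regular bag, and regular bags are dense by Thm.~\ref{thm:typical}(i).
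\end{proof}

\subsection{Removing the lead-lag transform}\label{sec:continuous}

So far we have used products of consecutive samples. Suppose now that only time is added. As $\ell\to\infty$, a fixed linear function of the depth-three PES converges to
\[
\Psi_t=\avg\bigl[\,x_t,\;\;x_t^{\otimes2},\;\;x_t^{\otimes3},\;\;A_t\otimes x_t\,\bigr],
\]
uniformly in $t$ and on compact sets of bags. This continuous-time object already determines the bag when each path has its own source of noise.

We call $f$ \emph{smoothly controlled} by $B$ if it is controlled, its derivative is controlled, and so on without end. A regular bag is \emph{separately driven} if there is a typical path $B=(B^1,\ldots,B^N)$, of some index $H$, such that each $x^p$ is smoothly controlled by the block $B^p$ with nowhere vanishing derivative. Bounded drifts are absorbed by the remainder in \eqref{eq:controlled}, so the paths may still interact.

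\begin{theorem}\label{thm:continuous}
Two separately driven bags with the same path $\Psi$ consist of the same paths. Their sizes, Hurst indices and coefficients need not be assumed equal.
\end{theorem}

The proof, by iterated quadratic variations, is in the Appendix. Let $\mathcal K$ be a compact set of separately driven bags and let $F$ be continuous. By Thm.~\ref{thm:continuous} and Stone--Weierstrass, $F(\delta)$ is a uniform limit on $\mathcal K$ of polynomials in the integrals $\int_0^1t^j\Psi_t\,dt$. By Lemma~\ref{lem:shuffle}, SES with inner depth three and no lead-lag approximates $F$ \emph{uniformly} on $\mathcal K$, with one linear functional serving for all large $\ell$.

\subsection{Evaluating the inverse}\label{sec:rate}

Formula \eqref{eq:inverse} waits for an increment in a rare direction. For It\^o bags one can use cumulants instead, as in Alg.~\ref{alg}. Suppose that $dx^p=b^p\,dt+\sigma^p\,dB$, where $B$ is a Brownian motion, and that for every $q<\infty$
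\begin{equation}\label{eq:ito}
\|b^p_t\|_{L^q}+\|\sigma^p_t\|_{L^q}\le C_q,\qquad\|\sigma^p_t-\sigma^p_s\|_{L^q}\le C_q|t-s|^{1/2}.
\end{equation}
Fix $t\in(0,1)$ and a unit vector $\theta$. Let $\Sigma$ be the $N\times N$ matrix with entries $N^{-1}\theta^\top\sigma^p_t(\sigma^{p'}_t)^\top\theta$. The algorithm is not given $\Sigma$.

\begin{algorithm}[h]
\caption{Positions from the depth-three PES}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\Phi^3_\ell(\delta)$, the size $N$, the time $t$ and the direction $\theta$
\For{each of the first $\lceil\sqrt\ell\,\rceil$ steps with $t_i\ge t$}
\State Read the linear form $Q_i(c,\lambda)=\ell\avg[(c+\lambda\cdot x_{t_i})(\theta\cdot\Delta_ix)^2]$ from $\zeta_i$
\EndFor
\State For $r\le N$, let $\tau_r$ be the $r$-th empirical cumulant of the $Q_i$, divided by $2^{r-1}(r-1)!$
\State Treat the $\tau_r$ as power sums and compute the $N$-th elementary symmetric function $P(c,\lambda)$
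\State Divide $P$ by its coefficient of $c^N$
\State \textbf{Output:} points $\hat x^p$ minimizing the distance between the coefficients of $P$ and $\prod_p(c+\lambda\cdot\hat x^p)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:ito}.

(i) If almost surely $\Sigma$ is invertible and the $x^p_t$ are distinct, then Alg.~\ref{alg} recovers $x^1_t,\ldots,x^N_t$, up to order, with error $O_{\mathbb P}(\ell^{-1/4})$.

(ii) If $\Sigma=\mathrm{Id}/N$, as for independent unit noises, then for every $r\ge1$ and $|\lambda|\le1$,
\[
\bigl\|N^{r-1}\tau_r(0,\lambda)-\avg[(\lambda\cdot x_t)^r]\bigr\|_{L^2}\le C\,N^{r-1}\ell^{-1/4},
\]
where $C$ depends only on $r$, $d$ and the constants in \eqref{eq:ito}.
\end{theorem}

\begin{proof}
Let $D=\operatorname{diag}(c+\lambda\cdot x^p_t)$ and $u^p_i=\sqrt{\ell/N}\,\theta^\top\sigma^p_t\Delta_iB$. Given $\mathcal F_t$, the vectors $u_i$ are independent centred Gaussians with covariance $\Sigma$. The steps used lie within $O(\ell^{-1/2})$ of $t$. By \eqref{eq:ito} and the Burkholder--Davis--Gundy inequality,
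\[
Q_i=u_i^\top Du_i+O(\ell^{-1/4})
\]
coefficientwise in every $L^q$. Since these are averages over $p$, this bound and the moments of $u_i^\top Du_i$ are uniform in $N$.

Averaging over $\lceil\sqrt\ell\,\rceil$ steps therefore estimates the conditional moments of $u_i^\top Du_i$, and hence its conditional cumulants, with error $O(\ell^{-1/4})$ in every $L^q$. The $r$-th cumulant of this Gaussian quadratic form is $2^{r-1}(r-1)!\tr[(\Sigma D)^r]$. So $\tau_r=\tr[(\Sigma D)^r]+O(\ell^{-1/4})$, which proves (ii).

By Newton's identities, $P$ estimates
\[
\det(\Sigma D)=\det\Sigma\,\prod_p(c+\lambda\cdot x^p_t)
\]
at the same rate, and the normalization removes $\det\Sigma$. The map $(z^p)_p\mapsto\prod_p(c+\lambda\cdot z^p)$ is proper and is injective up to order. Its derivative in the direction $(v^p)_p$ is $\sum_p(\lambda\cdot v^p)\prod_{p'\ne p}(c+\lambda\cdot z^{p'})$. Evaluating at $c=-\lambda\cdot z^p$ shows that the derivative is injective when the points are distinct. The inverse is thus locally Lipschitz there, which proves (i).
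\end{proof}

The exponent in (i) does not depend on $N$, although the constant does. By (ii), a resolution polynomial in $N$ suffices for any fixed number of moments.

\section{RELATED WORK}

Three lines of work are close to ours.

\paragraph{Sum pooling}
DeepSets \citep{zaheer} encode a set by summing features of its elements. \citet{wagstaff} showed that $N$ continuous features are necessary for $N$ scalars. For vectors, $Nd$ are necessary and $2Nd+1$ suffice; see \citet{amir} and the references there. These bounds treat each set in isolation. Our results do not contradict them. In a bag of trajectories, nearly the same configuration is probed many times, by increments that point in different directions.

\paragraph{The signature method}
The PES and SES are due to \citet{lemercier}, whose theorem is the closest earlier result. It is uniform over measures on a compact set and needs unbounded inner depth. By Thm.~\ref{thm:two}(ii), that uniformity is impossible at a fixed depth. General characterizations of a law by its expected signature also use all levels \citep{co,hager}. \citet{lucchese} prove consistency and asymptotic normality of the empirical expected signature, and \citet{horvath} quantify truncation errors for regression on single paths. Low levels are known to identify members of finite-dimensional families, such as paths built from a dictionary \citep{pfeffer} and mixed fBM models \citep{cai}. The lead-lag transform is known to capture quadratic variation \citep{flint}. We know of no earlier result in which a fixed depth recovers nonparametric bags of unbounded size.

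\paragraph{Partially observed systems}
Ensemble observability \citep{zeng} recovers the distribution of a hidden state from output distributions, under known dynamics. The idea that the quadratic variation of an observation reveals more of a hidden state is standard in filtering \citep{picard,crisan}, and it is the starting point of Thm.~\ref{thm:continuous}. We borrow the word ``exciting'' from system identification, and the condition is a relative of true roughness \citep{fs}. Identity \eqref{eq:square} is the variational form of the Cauchy--Schwarz inequality. Lemma~\ref{lem:increments} is a standard result in the style of \citet{gladyshev}, and Lemma~\ref{lem:double} is a variant of the lemma of \citet{bulinskaya} on double zeros.

\section{EXAMPLES}\label{sec:examples}

We check the hypotheses in three models. We report no numerical experiments.

\subsection{Interacting diffusions}
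Let $dx^p=b^p\,dt+\sigma^p\,dB$, with $B$ a Brownian motion. Suppose that the coefficients are adapted and that, almost surely, $b^p$ is bounded and $\sigma^p$ is H\"older continuous. Localization and Kolmogorov's argument for iterated integrals \citep[Ch.~3]{fh} show that $x^p$ is controlled with derivative $\sigma^p$. If the joint covariance is always invertible, the bag is elliptic and Thms.~\ref{thm:inverse}, \ref{thm:universal} and~\ref{thm:four} apply. Common noise, stochastic volatility and path-dependent interactions are all allowed. So is any Lipschitz bag perturbed by arbitrarily small independent Brownian motions.

If each path has its own noise and $\sigma^p=V_p(x^p)$, with $V_p$ smooth and nowhere zero, the bag is also separately driven. Indeed, the derivative of a smooth function of $x^p$ is again such a function.

\subsection{A gas in a heat bath}
Let $dx^p=v^p\,dt$ and $dv^p=b^p\,dt+dB^p$, with independent Brownian motions and adapted, almost surely bounded forces. The velocities form a separately driven bag. (The proofs of Thms.~\ref{thm:typical}(ii) and~\ref{thm:continuous} do not use that paths start at zero.) Its path $\Psi$ is the limit of the averages of $(\ell\Delta_ix)^{\otimes k}$, $k\le3$, and of $x_{t_i}\otimes\ell\Delta_ix$. These can be read from the depth-three lead-lag PES of the displacements $x^p$, which therefore determines the bag as $\ell\to\infty$.

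\subsection{Rough volatility}
\citet{lemercier} regress a mean-reversion parameter on independent copies of $\exp(P)$, where $P$ is a fractional Ornstein--Uhlenbeck process with $H=0.2$. Here $P$ is a non-zero multiple of an fBM plus a Lipschitz path. Hence $\exp(P)-\exp(P_0)$ is smoothly controlled with nowhere vanishing derivative. The bag is elliptic and separately driven for every $H\in(0,1)$, so depth three suffices with or without lead-lag.

\section{CONCLUSION}

Three is the least inner depth at which SES is universal on regular bags, and this depth does not depend on their size. The guarantee is asymptotic in the sampling frequency, and we do not claim that individual paths of a large bag can be recovered at practical resolutions. It remains to find the optimal dependence of the resolution on $N$, and to decide whether the exponent $1/4$ can be improved.

\appendix
\section{PROOFS}

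We prove Lemma~\ref{lem:increments} and Thm.~\ref{thm:typical} in Sec.~\ref{app:regular}, and Thm.~\ref{thm:continuous} in Sec.~\ref{app:continuous}.

\subsection{Regularity of generic and of elliptic bags}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:increments}]
The H\"older property is classical. The vectors $z_i=\ell^H\Delta_iB$ are standard Gaussian, with cross-covariances $O((1+|i-i'|)^{2H-2})$. For a monomial $q$, Wick's formula gives the same bound for the covariance of $q(z_i)$ and $q(z_{i'})$. So $\ell^{-1}\sum_it_i^jq(z_i)$ has variance $O(\ell^{-\eta})$ for some $\eta>0$, which is summable over powers of two.

Almost surely, therefore, every moment of $\ell^{-1}\sum_i\delta_{(t_i,z_i)}$ converges to that of the product of Lebesgue and Gaussian measure. This limit is determined by its moments. The measures thus converge weakly, with bounded moments of all orders, and \eqref{eq:typical} follows.
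\end{proof}

\begin{lemma}\label{lem:double}
Let $f$ be a real adapted process, almost surely controlled by $B$ with adapted derivative, and let $F_t=\int_0^tf_s\,ds$. Almost surely there is no $t\in(0,1]$ with $F_t=f_t=0$ and $f'_t\ne0$.
\end{lemma}

\begin{proof}
Fix $\beta>H$ and set $\gamma=(1+H)/(1+\beta)<1$. Choose an integer $k$, and then $\alpha\in(0,H)$, so that
\[
\rho=(1+H)(1-\gamma^k)-k(H-\alpha)>1 .
\]
Fix $C,\eta>0$. Let $\Omega$ be the event that \eqref{eq:controlled} holds with these $C$ and $\beta$, that $f$ is $\alpha$-H\"older with constant $C$, and that $F_t=f_t=0$ and $|f'_t|>\eta$ at some $t>0$. Countably many such events cover the event in the statement, so it suffices to show that $\Omega$ is null.

For small $h$ put $h_j=h^{\gamma^j}$, so that $h=h_0<\cdots<h_k$ and $h_{j+1}^{1+\beta}=h_j^{1+H}$. For $s\in h\mathbb Z\cap[h_k,1]$ put $s_j=s-h_j$. For $0\le j<k$ define
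\[
Y_j=F_{s_{j+1}}+(s_j-s_{j+1})f_{s_{j+1}}+f'_{s_{j+1}}\int_{s_{j+1}}^{s_j}(B_u-B_{s_{j+1}})\,du,
\]
\[
E_j(s)=\bigl\{|f'_{s_{j+1}}|\ge\eta,\;\;|Y_j|\le5Ch_j^{1+\alpha}\bigr\}\in\mathcal F_{s_j}.
\]
On $\Omega$, take $s$ with $t-h<s\le t$. Then $|F_{s_j}|\le4Ch_j^{1+\alpha}$, and \eqref{eq:controlled} gives $|F_{s_j}-Y_j|\le Ch_{j+1}^{1+\beta}\le Ch_j^{1+\alpha}$. So on $\Omega$ the event $\bigcup_s\bigcap_jE_j(s)$ occurs for all small $h$.

Given $\mathcal F_{s_{j+1}}$, the variable $Y_j$ is Gaussian. Its standard deviation is a positive constant times $|f'_{s_{j+1}}|(h_{j+1}-h_j)^{1+H}$, and $h_j=o(h_{j+1})$. Hence $\mathbb P(E_j(s)\mid\mathcal F_{s_{j+1}})=O(h_j^{1+\alpha}/h_{j+1}^{1+H})$. Successive conditioning yields
\[
\mathbb P\Bigl(\bigcap_{j<k}E_j(s)\Bigr)=O\bigl((h/h_k)^{1+H}h^{-k(H-\alpha)}\bigr)=O(h^\rho).
\]
The union over $s$ has probability $O(h^{\rho-1})\to0$. By Fatou's lemma, $\Omega$ is null.
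\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:typical}]
(i) For a rational ball $V\subset\R^N$, let $C_V$ be the set of $v\in(\R^d)^N$ such that $(\theta\cdot v^p)_p\in V$ for some $\theta$. It is a non-empty open cone. For a rational interval $U$, consider the bags whose joint velocity lies in $C_V$ on a subset of $U$ of positive measure. They form an open set. This set is dense, because the velocity can be changed on a very short interval. If $x$ is differentiable at $t$, then $\ell\Delta_ix\to\dot x_t$ for the step containing $t$. So a bag lying in all these sets is exciting.

The bags for which the points $(x^p_t,A^p_t)$ are distinct throughout $[1/k,1]$ also form an open set. To see that it is dense, shrink a bag slightly, and let $F$ be the first coordinate of $A^p-A^{p'}$ for the shrunken bag. Now add $\eta_p\,t\,e_1$ to each $x^p$. If the points with indices $p\neq p'$ meet at some $t>0$, then $(\eta_{p'}-\eta_p)/2$ is a critical value of the $C^1$ function $F_t/t^2$. By Sard's theorem this is excluded for almost every $(\eta_p)_p$. Baire's theorem completes the proof.

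(ii) Given $U$ and $V$, ellipticity provides $t\in U$, $\theta$ and $z$ with $(\theta\cdot\sigma^p_tz)_p\in V$. Apply \eqref{eq:typical} to a bump function near $(t,z)$. For all large $\ell$, some $(t_i,\ell^H\Delta_iB)$ is close to $(t,z)$, and then $(\ell^H\theta\cdot\Delta_ix^p)_p\in V$ by \eqref{eq:controlled}. So the bag is exciting.

Ellipticity also gives $\sigma^p_t\ne\sigma^{p'}_t$ for all $t$ and $p\ne p'$. Lemma~\ref{lem:double}, applied to each coordinate of $x^p-x^{p'}$, shows that the points $(x^p_t,A^p_t)$ are distinct for $t>0$.
\end{proof}

\subsection{Injectivity without the lead-lag transform}\label{app:continuous}

If real paths $f,g$ are controlled by a typical path, then \eqref{eq:controlled} and \eqref{eq:typical} give
\begin{equation}\label{eq:bracket}
\ell^{2H-1}\sum_{t_i\in U}\Delta_if\,\Delta_ig\longrightarrow\int_Uf'_t\cdot g'_t\,dt .
\end{equation}
In particular derivatives are unique, and a path that vanishes on an interval has zero derivative there. The product $fg$ is controlled with derivative $fg'+gf'$, since both factors are $\alpha$-H\"older for some $\alpha>H/2$. Smoothly controlled paths therefore form an algebra, closed under $(f,g)\mapsto f'\cdot g'$.

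\begin{proof}[Proof of Thm.~\ref{thm:continuous}]
Let the bags be $x$ and $\tilde x$, of sizes $N$ and $\tilde N$. They have the same mean path, whose derivative is non-zero in both descriptions. By \eqref{eq:bracket}, their Hurst indices agree.

\emph{Step 1: a space closed under brackets.}
Let $p$ range over the members of both bags, with weights $\pi_p=1/N$ on the first and $\pi_p=-1/\tilde N$ on the second. Fix an interval $U$. Consider families $f=(f_p)$ in which each $f_p$ is smoothly controlled by the noise of member $p$. Products are taken componentwise. Define
\[
\Gamma(f,g)_p=|\pi_p|\,f'_p\cdot g'_p,\qquad\mathcal N=\Bigl\{f:\ \sum_p\pi_pf_p=0\text{ on }U\Bigr\}.
\]
The map $\Gamma$ obeys the Leibniz rule in each argument. If $f,g\in\mathcal N$, the average of $f$ is the same path for the two bags, and likewise for $g$. Computing \eqref{eq:bracket} for these two paths in each bag, on every subinterval of $U$, shows that $\Gamma(f,g)\in\mathcal N$. The same holds if $p$ is restricted to a subset of the members, with the weights unchanged.

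Choose $\theta$ and $U$ such that the family $\xi=(\theta\cdot x^p)_p$ has $a=\Gamma(\xi,\xi)>0$ on $U$. By hypothesis $\xi,\xi^2,\xi^3\in\mathcal N$. With $D=\Gamma(\xi,\cdot)$, the operators $D$, $\xi D$ and $\xi^2D$ therefore preserve $\mathcal N$. Our aim is to show that $\sum_p\pi_p\delta_{\xi_p(t)}=0$ on a subinterval of $U$.

\emph{Step 2: raising the degree.}
Write $\mathsf P(g,K)$ for the statement that $g\xi^i\in\mathcal N$ for $0\le i\le K$. The Leibniz rule gives
\begin{align*}
\xi^jD(g\xi^{i+1})-\xi^{j+1}D(g\xi^i)&=ag\,\xi^{i+j},\\
2\Gamma(\xi u,\xi v)-\Gamma(\xi^2u,v)-\Gamma(u,\xi^2v)&=2a\,uv .
\end{align*}
Use the first identity with $j\le1$ and $i\le K-1$. Use the second with $u=g\xi^i$ and $v=g\xi^j$, where $i,j\le K-2$. For $K\ge2$ we obtain
\begin{equation}\label{eq:rules}
\mathsf P(g,K)\Longrightarrow\mathsf P(ag,K)\quad\text{and}\quad\mathsf P(ag^2,2K-4).
\end{equation}
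Applying the second rule $k$ times and the first once, $\mathsf P(g,5)$ implies $\mathsf P((ag)^{2^k},2^k+4)$. Once $2^k$ exceeds the number of members, Vandermonde's determinant gives
\[
\sum_p\pi_p\,|a_p(t)g_p(t)|^{2^k}\delta_{\xi_p(t)}=0\qquad(t\in U).
\]
Divide by the largest of the factors $|a_p(t)g_p(t)|^{2^k}$, if it is non-zero, and let $k\to\infty$. The members attaining this maximum have total signed measure zero. Remove them and repeat. This proves
\begin{equation}\label{eq:cancel}
\mathsf P(g,5)\Longrightarrow\sum_{p:\,g_p(t)\ne0}\pi_p\delta_{\xi_p(t)}=0\quad\text{for all }t\in U .
\end{equation}

\emph{Step 3: reaching degree five.}
Since $\Gamma(\xi^i,\xi^j)=ij\,a\,\xi^{i+j-2}$, we have $\mathsf P(a,4)$. By \eqref{eq:rules} we also have $\mathsf P(a^2,4)$ and $\mathsf P(a^3,4)$. Let $b=\Gamma(\xi,a)$ and $c=\Gamma(a,a)$. Shrink $U$ so that each of the finitely many continuous functions $b_p,c_p$ vanishes either everywhere or nowhere on it. The identity
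\[
\xi^jD(a\xi^i)=b\,\xi^{i+j}+i\,a^2\xi^{i+j-1}\qquad(i\le4,\ j\le1)
\]
gives $\mathsf P(b,5)$. By \eqref{eq:cancel}, the members with $b_p\ne0$ cancel on $U$, and we delete them. The remaining members still satisfy $\xi,\xi^2,\xi^3\in\mathcal N$, so everything above applies to them. Now $b=0$, and hence
\begin{equation}\label{eq:aa}
\Gamma(a\xi^i,a\xi^j)=c\,\xi^{i+j}+ij\,a^3\xi^{i+j-2}\in\mathcal N\qquad(0\le i,j\le4).
\end{equation}
With $\mathsf P(a^3,4)$ this gives $\mathsf P(c,6)$. So the members with $c_p\ne0$ cancel, and we delete them too. For the rest $c=0$, and \eqref{eq:aa} gives $\mathsf P(a^3,6)$. Since $a>0$, they all cancel. This achieves the aim of Step 1.

\emph{Step 4: recovering the paths.}
Fix $t$. For a dense set of $\theta$ we have $a>0$ near $t$. By Step 3 and continuity, $\theta\cdot x_t$ then has the same empirical law in the two bags. Hence so does $x_t$.

On a dense open set of times the positions within each bag are distinct. It follows that $N=\tilde N$ and that, near such a time and after relabelling, $x^p=\tilde x^p$ for all $p$. On this neighbourhood the differences $A^p-\tilde A^p$ are constant, and the last component of $\Psi$ gives
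\[
\sum_{p=1}^N(A^p-\tilde A^p)\otimes x^p_t=0 .
\]
Taking the derivative with respect to $B^p$ shows that $A^p=\tilde A^p$. The empirical laws of $(x_t,A_t)$ thus agree for a dense set of times, and by continuity for all times. Lemma~\ref{lem:link} completes the proof.
\end{proof}

\end{document}
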